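\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
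\newcommand{\PFR}{P_{\mbox{\tiny FR}}}
\newcommand{\PFA}{P_{\mbox{\tiny FA}}}
\newcommand{\PUM}{P_{\mbox{\tiny UM}}}
\allowdisplaybreaks

\begin{document}
\title{Optimal False--Accept Exponents of Tamper--Evident\\
Biometric Authentication for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In biometric authentication based on secret key generation, the key is
reproduced from a fresh reading and from a helper message kept in a public
database. We consider an attacker who may overwrite this message. He/she may
also perturb the reading within a given distortion level, by a rule that is
fixed before enrollment. The decoder has no trusted record of the enrollment,
and yet it must detect the attack.

For a known finite--alphabet memoryless source, and for every distortion level
except one critical value, we give a single--letter characterization of the
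best trade--off between the false--accept exponent and the privacy leakage,
when the probabilities of false rejection and of undetected manipulation must
vanish. The formula contains an optimal transport constraint. Outside the
resulting region, a reliable system can be made to output a wrong key with
probability tending to one. Random binning can be strictly suboptimal, and
tamper evidence can force a positive leakage rate even for keys of arbitrarily
small positive rate.

We also determine the optimal key rate of information--theoretic robust fuzzy
extractors, without a trusted random string, for $n$ uniform bits and
$\delta n$ worst--case errors, where correctness is required with high
probability over the coins of the encoder. The rate is
$h(1/2-\delta)-h(\delta)$ for $\delta<1/4$, $h$ being the binary entropy
function, and it is zero beyond. Finally, for a strictly positive source and
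an unperturbed reading, we find the exact trade--off between the exponents of
false acceptance and of undetected manipulation. Our codes are selected at
random, and we make no claim of computational efficiency.
\end{abstract}

\section*{I. Introduction}

We study the key--based authentication system of Ignatenko and Willems
\cite{IW10}, \cite{WI12}. At enrollment, a biometric vector $\bX$ is turned
into a secret key $S$ and a helper message $W$, and $W$ is deposited in a
public database. Later, a decoder combines $W$ with a noisy reading $\bY$ in
order to reproduce $S$. A false reject (FR) occurs if it fails to do so. A
false accept (FA) occurs if an imposter, who has read $W$, guesses the key.

For a memoryless source, the best FA exponent under a vanishing FR probability
is $I(X;Y)$ \cite{WI12}. Merhav \cite{M17}, \cite{M18} analyzed the exponents
of random binning. In \cite{M18} he found the binning rates that best trade one
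exponent against the other, and he observed that privacy leakage does not
really conflict with the FA exponent, since both call for an uninformative
helper message.

In these works, the public database can be read but not written. Suppose now
that it can be written too, and that the decoder runs on a terminal that does
not hold $S$. A forged helper message may then cause the terminal to accept and
use a wrong key. The decoder should notice the forgery, and its only evidence
is the fresh reading. Systems with this property are called {\it robust fuzzy
extractors}. They were introduced in \cite{BDKOS05}, in the random oracle
model. Information--theoretic constructions are given in \cite{DKKRS12} and
\cite{KR08}. They serve all sources whose min--entropy is sufficiently above
one half of the length. One half is necessary if nothing else is known about
the source \cite{DW09}, unless a trusted random string is available
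\cite{CDFPW08}. For known memoryless sources with purely random noise, Maurer
and Wolf \cite{MW03} showed that an active attacker either blocks key agreement
or leaves its rate unchanged, and a one--message protocol appears in
\cite{PJS23}.

The definition in \cite{DKKRS12} asks for more than robustness under random
noise. The errors in the reading may be {\it any} function of the biometric
vector that respects a distance bound. In particular, they may be coordinated
with the forged message. To the best of our knowledge, the optimal rate under
this definition has not been known even for uniform bits. We therefore ask:
{\bf what is the best FA exponent of a system that detects tampering, and how
much must its helper message leak?}

We answer this question for known finite--alphabet memoryless sources and
additive distortion measures, at all distortion levels but one (Theorem
\ref{thm1}). The converse applies to every encoder and decoder. Without a
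leakage constraint, the answer is
\begin{equation}
\label{intro}
\max\{I(X;Y|U):~U\to X\to Y,~\Delta(U)\ge D\},
\end{equation}
where $D$ is the distortion allowed to the attacker, and $\Delta(U)$ is the
cost of transporting a signal that is independent of $U$ to the conditional
distribution of $Y$ given $U$. The variable $U$ represents information that the
helper message gives away on purpose. It confines the accepted readings to a
small region, which a perturbed signal cannot reach.

For uniform bits and $\delta n$ worst--case errors, with probabilistic
correctness, the optimal rate is $h(1/2-\delta)-h(\delta)$ when $\delta<1/4$
(Theorem \ref{thm2}). At $\delta=0.1$ this is $0.502$ bits per symbol, whereas
random binning cannot exceed $0.278$. For a strictly positive source and an
unperturbed reading, we also find the exact trade--off between the FA exponent
and the exponent of undetected manipulation (Theorem \ref{thm3}).

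A few words about the methods. The attack in the converse is built on Marton's
sequential coupling \cite{Marton86}. Transport costs have appeared before as
security margins in adversarial hypothesis testing \cite{BT16}. The direct part
uses superposition coding with a likelihood encoder \cite{SCP16}. Its main step
shows that, for a suitable code, seeing the helper message and the key is of
little use to the attacker. To this end, the true codeword is hidden among
decoys, in the spirit of the chaff points of \cite{JS06}, and all attacks are
handled by one counting argument, in the spirit of the existence proof for
non--malleable extractors in \cite{DW09}.

Section II fixes the notation. Section III presents the model, two preliminary
lemmas and our objectives. Section IV constructs the code. Section V gives the
trade--off between the FA exponent and the leakage. Section VI treats
worst--case noise, and Section VII treats the exponent of undetected
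manipulation.

\section*{II. Notation Conventions}

Capital letters stand for random variables, lower case letters for their
values, and calligraphic letters for alphabets and other sets. Vectors of
length $n$ are written in bold face, and $Y^{i-1}=(Y_1,\ldots,Y_{i-1})$.
Product distributions are written as $P(\bx)$, $P(\bx|\bv)$, and so on.
Information measures carry a subscript $Q$ when they are computed under a
distribution $Q$ other than the underlying one, and $D(Q\|P)$ is the
Kullback--Leibler divergence. A Markov chain is denoted $U\to V\to X$.

Logarithms are natural, except in numerical examples, which are given in bits.
The binary entropy function is $h(\cdot)$, and $a*b=a(1-b)+b(1-a)$. Two
distributions are {\it $\epsilon$--close} if their $\ell_1$ distance is at most
$\epsilon$. We use the standard estimates of the method of types \cite{CK11}.

\section*{III. Problem Setting, Preliminaries and Objectives}

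\subsection*{A. Problem Setting}

The vectors $(\bX,\bY,\bZ)$ consist of $n$ independent copies of
$(X,Y,Z)\sim P_{XYZ}$. The alphabets are finite, $P_X$ and $P_Z$ have full
support, and $I(X;Y)>0$. Here $\bX$ is the enrolled vector, $\bY$ is the
ordinary reading, and $\bZ$ is the signal that a compromised sensor perturbs.
The two main cases are $Z=X$, as in \cite{DKKRS12}, and $Z=Y$, where the
perturbation comes on top of the natural noise. We are given a distortion
measure $d:\calZ\times\calY\to[0,d_{\max}]$ with $\min_yd(z,y)=0$ for all $z$,
and a level $D\ge0$. We write $d(\bz,\by)=\sum_id(z_i,y_i)$ and
$d(\bz,\calB)=\min_{\by\in\calB}d(\bz,\by)$.

A {\it system} consists of an encoder and a decoder, both public. The encoder
maps $\bX$ to a pair $(W,S)$ in a finite set $\calW\times\calS$. The decoder
$\phi$ maps a reading and a helper message either to a key in $\calS$ or to a
rejection symbol $\bot$. Each of them may use private coins, but they share no
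randomness. As in \cite{M18},
\begin{equation}
\PFR=\Pr\{\phi(\bY,W)\ne S\},\qquad
\PFA=\sum_w\max_s\Pr\{W=w,S=s\},
\end{equation}
and the privacy leakage is $I(\bX;W)$.

An {\it attack} is a pair of maps, $a:\calW\times\calS\to\calW$ and
$\psi:\calZ^n\to\calY^n$, with $d(\bz,\psi(\bz))\le nD$ for all $\bz$. Under
attack, the decoder receives $W'=a(W,S)$ and outputs $S'=\phi(\psi(\bZ),W')$.
Thus the forger of the message kn/ows $W$ and even the key. The sensor sees
$\bZ$ only, but the two may agree on their strategies in advance. The
probability of {\it undetected manipulation} (UM) is
\begin{equation}
\PUM=\max_{a,\psi}\Pr\{S'\ne\bot,~(W',S')\ne(W,S)\}.
\end{equation}
Randomized attacks are mixtures of deterministic ones, even if the two parties
share their randomness, so they are covered too. An attack is {\it blind} if
$a$ is a constant.

A sequence of systems {\it attains} $(E_0,H_0)$, where $E_0>0$, if
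\begin{equation}
\PFR\to0,\qquad \liminf_{n\to\infty}\frac1n\ln\frac1{\PFA}\ge E_0,\qquad
\limsup_{n\to\infty}\frac{I(\bX;W)}n\le H_0 .
\end{equation}
It is {\it tamper--evident} if $\PUM\to0$.

\subsection*{B. Preliminaries}

For any event $\calG$ and any two distributions, the data processing inequality
gives
\begin{equation}
\label{dpi}
Q(\calG)\ln\frac1{P(\calG)}\le D(Q\|P)+\ln2 .
\end{equation}

\begin{lemma}
\label{lem1}
Every system satisfies
\begin{align}
I(S;\bY|W)&\ge(1-\PFR)\ln(1/\PFA)-\ln2,\label{key}\\
I(\bX;S|W,\bY)&\le\ln2+n\PFR\ln|\calX|.\label{fano}
\end{align}
\end{lemma}

\noindent{\it Proof.}
Let $\hat S=\phi(\bY,W)$. The event $\{\hat S=S\}$ has probability $1-\PFR$. If
$S$ and $\bY$ were conditionally independent given $W$, its probability would
be at most $\PFA$. Hence (\ref{key}) follows from (\ref{dpi}).

Given $(W,\bY)$, $\hat S$ is independent of $(\bX,S)$, so conditioning on it
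does not change the left side of (\ref{fano}). Conditioning also on the
indicator of $\{\hat S=S\}$ costs at most $\ln 2$. The remaining conditional
mutual information is zero when $\hat S=S$, and it is at most $n\ln|\calX|$
otherwise. $\Box$

\medskip
The next lemma is a quantitative form of the fact, due to G\'acs and K\"orner
\cite{GK73}, that a long key cannot be reproduced from a noisy copy without
help.

\begin{lemma}
\label{lem2}
Let $\bZ$ be i.i.d.\ with all letter probabilities at least $\lambda>0$, and
let $S$ be jointly distributed with it. Let $\tilde{\bZ}$ be obtained by
erasing each coordinate with probability $\eta\in(0,1]$, independently of
everything else. If $S'$ is generated from $\tilde{\bZ}$ and independent
randomness, then
$$\Pr\{S'=S\}\le\left(\max_s\Pr\{S=s\}\right)^\kappa,\qquad
\kappa\dfn\frac{\eta}{4+2\ln(1/\lambda)}.$$
\end{lemma}

\noindent{\it Proof.}
Let $T_\rho$ be the noise operator that keeps each coordinate with probability
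$\rho$ and redraws it otherwise. The general hypercontractivity theorem
\cite[Chap.\ 10]{OD14} states that $\|T_\rho f\|_2\le\|f\|_{q/(q-1)}$ whenever
$q>2$ and $0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$. Take $1/q=1/2-\kappa$ and
$\rho^2=1-\eta$. The condition holds, because
$\lambda^{2\kappa}(1-2\kappa)/(1+2\kappa)\ge1-\kappa[4+2\ln(1/\lambda)]$.
Moreover, $\|\bE[f|\tilde{\bZ}]\|_2=\|T_\rho f\|_2$, since both squares equal
$\langle f,T_{1-\eta}f\rangle$.

Let $f_s=\Pr\{S=s|\bZ\}$ and $g_s=\Pr\{S'=s|\tilde{\bZ}\}$, with means $p_s$
and $r_s$. Both functions take values in $[0,1]$, so
$$\Pr\{S'=S\}=\sum_s\bE[f_sg_s]\le\sum_s\|T_\rho f_s\|_2\|g_s\|_2
\le\sum_sp_s^{1/2+\kappa}r_s^{1/2}\le\max_sp_s^\kappa.\qquad\Box$$

\subsection*{C. Objectives}

Our first objective is to find all pairs $(E_0,H_0)$ that tamper--evident
systems can attain. The second is to require reliability for every error
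pattern of bounded weight, in the case of uniform bits. The third is to find
how fast $\PUM$ can decay when the reading is not perturbed.

\section*{IV. Hiding the Codeword Among Decoys}

A code that resists blind attacks need not resist an attacker who reads $W$.
For example, $W$ may reveal enough about $\bX$ for the attacker to enroll a
similar vector and store its helper message instead. This section shows how to
remove this advantage.

Fix finite--valued variables $U\to V\to X\to(Y,Z)$, and let $(\bU,\bV)$ be
their memoryless extension. For each $n$, fix positive integers $M$ and $N$
with $\ln(MN)=O(n)$, and a set $\calT\subseteq\calU^n\times\calV^n\times\calY^n$
of {\it compatible} triples. A {\it cloud} consists of a center $\bu$ and $M$
satellites, $\bv_1,\ldots,\bv_M$. It {\it covers} $\by$ if
$(\bu,\bv_s,\by)\in\calT$ for some $s$. In a {\it random cloud}, the center is
drawn from $P(\bu)$, and the satellites are then drawn independently from
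$P(\bv|\bu)$. Let $\beta$ and $\gamma$ be numbers such that
\begin{equation}
\label{beta}
\Pr\{d(\bZ,\by)\le nD\mbox{ for some $\by$ covered by the cloud}\}\le\beta
\end{equation}
for every fixed cloud, and
\begin{equation}
\label{gamma}
M\cdot\Pr\{(\bu,\bV,\by)\in\calT|\bU=\bu\}
+N\cdot\Pr\{\mbox{a random cloud covers }\by\}\le\gamma
\end{equation}
for all $\bu$ and $\by$. Finally, let
$\alpha(\bx,\by)=\Pr\{(\bU,\bV,\by)\notin\calT|\bX=\bx\}$.

\begin{lemma}
\label{lem3}
Let $b>0$ and $\theta=e^{-bn}$. There is a constant $c$ such that, for all
large $n$, some system with $|\calS|=M$ and $\ln|\calW|=O(n)$ has the following
properties.
\begin{enumerate}
\item[(i)] $\PFA\le2/M$, and the distribution of $(W,S)$ is $\theta$--close to
uniform.
\item[(ii)] $\Pr\{\phi(\by,W)\ne S|\bX=\bx\}\le2[\alpha(\bx,\by)+\gamma+2\theta]$
for all $\bx$ and $\by$.
\item[(iii)] $\PUM\le cn^2(N\beta+1/N)+2(\gamma+\theta)$.
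\item[(iv)] If $\PFR\to0$, then $I(\bX;W)\le nI(V;X)-\ln M+o(n)$.
\end{enumerate}
There is also a system with $\PFA\le2/(MN)$ that satisfies (ii), and that
satisfies (iii) against attacks in which $a$ depends on $W$ only.
\end{lemma}

\noindent{\it Proof.}
Let $\calW=\{0,1\}^k$ and $K=2^k$, where $k=\lceil c'n\rceil$ and $c'$ is a
sufficiently large constant. For each $w$, draw a {\it page} of $N$ random
clouds, all clouds being independent. Denote the centers by $\bu(w,j)$ and the
satellites by $\bv(w,j,s)$, for $j\le N$ and $s\le M$.

Given $\bx$, the encoder draws $(W,J,S)=(w,j,s)$ with probability proportional
to $P(\bx|\bv(w,j,s))$, and it discards $J$. Given $(\by,w)$, the decoder looks
for the pairs $(j,s)$ with $(\bu(w,j),\bv(w,j,s),\by)\in\calT$. If there is
exactly one, it outputs its $s$. Otherwise it outputs $\bot$. We show that a
random code satisfies the claims with probability tending to one.

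{\it Comparison with an ideal distribution.}
Under $\tilde P$, let $(W,J,S)$ be uniform and let
$\bX\sim P(\cdot|\bv(W,J,S))$. The encoder is then $\tilde P(w,j,s|\bx)$. For
fixed $(\bx,\by)$, consider the following three $\tilde P$--probabilities:
\begin{itemize}
\item that $\bX=\bx$;
\item that $\bX=\bx$ and the pair $(J,S)$ is not compatible with $\by$;
\item that $\bX=\bx$ and some other pair on page $W$ is compatible with $\by$.
\end{itemize}
Each of them is an average of $K$ independent terms in $[0,1]$, one for each
page. Their means are $P(\bx)$, $P(\bx)\alpha(\bx,\by)$, and at most
$P(\bx)\gamma$, respectively. Since $\theta P(\bx)\ge e^{-O(n)}$, Hoeffding's
inequality shows that, for large $c'$, all three are within $\theta P(\bx)$ of
their means, simultaneously for all $(\bx,\by)$. In the same way,
$H_{\tilde P}(\bX|W,J,S)$ is within $1$ of its mean, $nH(X|V)$.

The true distribution is
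$\tilde P(\bx,w,j,s)P(\bx)/\tilde P(\bx)$. It is therefore at most $2\tilde P$
and $\theta$--close to $\tilde P$, which gives (i). Dividing the last two
probabilities by $\tilde P(\bx)\ge P(\bx)/2$ gives (ii).

For (iv), the alphabets have size $e^{O(n)}$, so entropies under the two
distributions differ by $o(1)$. Now,
$$I_{\tilde P}(\bX;W)=H_{\tilde P}(\bX)-H_{\tilde P}(\bX|W,J,S)
-I_{\tilde P}(\bX;J,S|W).$$
The last mutual information is at least $I_{\tilde P}(\bY;S|W)$, which is at
least $\ln M-o(n)$ by Fano's inequality.

{\it Attacks with $W'=W$.}
Such an attack succeeds only if a pair other than $(J,S)$ on page $W$ is
compatible with $\psi(\bZ)$. Given $\bX$, the vector $\bZ$ is independent of
$(W,J,S)$. Hence this event has probability at most $2(\gamma+\theta)$.

{\it Attacks with $W'\ne W$.}
Let ${\cal C}_w$ be the set of readings covered by some cloud on page $w$. The
attack succeeds only if $\psi(\bZ)\in{\cal C}_{W'}$. By (\ref{beta}), for every
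code, every $w$ and every admissible $\psi$,
\begin{equation}
\label{blind}
\Pr\{\psi(\bZ)\in{\cal C}_w\}\le N\beta .
\end{equation}
Call $\calH\subset\calW$ a {\it half} if it is defined by the value of one bit
of $w$. There are $2k$ halves. Fix a half $\calH$, a key $s$, an admissible
$\psi$, and a map $g:\calH\to\calH^c$, and define
$$\xi_{w,j}=\Pr\{\psi(\bZ)\in{\cal C}_{g(w)}\,|\,\bV=\bv(w,j,s)\},
\qquad w\in\calH,~j\le N.$$
Condition on all pages in $\calH^c$. The sets ${\cal C}_{g(w)}$ are then fixed,
while the vectors $\bv(w,j,s)$, for $w\in\calH$ and $j\le N$, are i.i.d.\ with
distribution $P(\bv)$. So the $\xi_{w,j}$ are independent, they lie in $[0,1]$,
and by (\ref{blind}) their means are at most $N\beta$. Since $e^\xi\le1+2\xi$
on $[0,1]$, the Chernoff bound shows that
\begin{equation}
\label{chernoff}
\sum_{w\in\calH}\sum_{j\le N}\xi_{w,j}\le2KN^2\beta+2K\ln K
\end{equation}
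fails with probability at most $K^{-2K}$. The number of choices of
$(\calH,s,\psi,g)$ is at most $2kM|\calY|^{n|\calZ|^n}K^K$, which is at most
$e^KK^K$ for large $c'$. Thus, with probability tending to one,
(\ref{chernoff}) holds for all of them together.

Now take any attack $(a,\psi)$, which may depend on the code. If $a(w,s)\ne w$,
then some half contains $w$ but not $a(w,s)$. For each $s$ and each $\calH$,
apply (\ref{chernoff}) to a map $g$ that agrees with $a(\cdot,s)$ wherever the
latter lies in $\calH^c$. Summing over the halves and averaging over $s$, we
get
$$\tilde P\{W'\ne W,~\psi(\bZ)\in{\cal C}_{W'}\}
\le\frac{2k}{KN}\left(2KN^2\beta+2K\ln K\right)
\le4k\left(N\beta+\frac kN\right).$$
The true probability is at most twice as large, which proves (iii).

For the last assertion, declare $(J,S)$ to be the key. All the error events
above were bounded for the pair $(J,S)$, so the same estimates apply. $\Box$

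\section*{V. The FA--Leakage Trade--off}

For a distribution $Q_Y$, let $\tau(Q_Y)$ be the minimum of $\bE\,d(Z,Y)$ over
all couplings of $P_Z$ and $Q_Y$. This function is continuous and convex. For
$U\to X\to Y$, define
\begin{equation}
\Delta(U)\dfn\sum_uP_U(u)\,\tau(P_{Y|U=u}),\qquad D_{\max}\dfn\Delta(X).
\end{equation}
By convexity, $\tau(P_Y)\le\Delta(U)\le D_{\max}$. Let $\calR(D)$ be the set of
pairs $(E_0,H_0)$, with $E_0>0$, for which there are finite--valued variables
$U\to V\to X\to Y$ such that
\begin{equation}
\label{region}
E_0\le I(V;Y|U),\qquad H_0\ge I(V;X)-I(V;Y|U),\qquad \Delta(U)\ge D .
\end{equation}

It suffices to take $|\calU|\le|\calX|+2$ and
$|\calV|\le(|\calX|+2)(|\calX|+1)$. To see this, replace $V$ by $(U,V)$ and
apply the support lemma \cite[Lemma 15.4]{CK11} twice. First apply it to $U$,
preserving $P_X$, $\Delta(U)$, $I(V;Y|U)$ and $H(X|V)$. Then apply it to $V$
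given each $u$, preserving $P_{X|U=u}$ and the conditional entropies of $X$ and
of $Y$.

\begin{theorem}
\label{thm1}
Consider the finite--alphabet memoryless model of Section III.
\begin{enumerate}
\item[(a)] If $D<D_{\max}$, then every pair in $\calR(D)$ is attained by a
tamper--evident sequence of systems.
\item[(b)] Let $D\ge0$ be arbitrary. If a sequence of systems attains a pair
$(E_0,H_0)\notin\calR(D)$ with $E_0>0$, then there are blind attacks for which
$\Pr\{S'\notin\{S,\bot\}\}\to1$.
\end{enumerate}
\end{theorem}

For $D>D_{\max}$ the region is empty. Only for $D=D_{\max}$ do we not claim the
direct part. Some discussion and an example precede the proof.

\medskip\noindent
{\bf The price of tamper evidence.}
Without a leakage constraint, $V=X$ is optimal, and the best FA exponent is
(\ref{intro}). Equivalently, it is $I(X;Y)$ minus the smallest $I(U;Y)$ that is
consistent with $\Delta(U)\ge D$. There is a loss if and only if
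$D>\tau(P_Y)$. Since (b) uses only blind attacks, the region does not depend on
whether the forger sees $W$ or $S$.

\medskip\noindent
{\bf Privacy conflicts with tamper evidence.}
The leakage bound in (\ref{region}) equals $I(U;X)+I(V;X|U,Y)$. If
$D>\tau(P_Y)$, then $I(U;X)$ is bounded away from zero. So a fixed positive
leakage rate is unavoidable, however small $E_0>0$ may be. This is in contrast
to the read--only model of \cite{IW10} and \cite{M18}.

\medskip\noindent
{\bf Example.}
Let $X$ be a uniform bit, and let $Y$ be the output of a binary symmetric
channel (BSC) with crossover probability $p<1/2$. Let $Z=X$ or $Z=Y$, and let
$d$ be the Hamming distance. Then $\tau(Q_Y)=|Q_Y(1)-1/2|$ and
$D_{\max}=1/2-p$. For $D\le D_{\max}$, $\calR(D)$ consists of the pairs with
$E_0>0$ that satisfy
\begin{equation}
\label{binary}
E_0\le h(1/2-D)-h(r*p),\qquad H_0\ge\ln2-h(r)-h(1/2-D)+h(r*p)
\end{equation}
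for some $r\in[0,1/2]$ with $r*p\le1/2-D$.

Indeed, a cascade of BSCs achieves (\ref{binary}). Conversely, $\Delta(U)\ge D$
implies $H(Y|U)\le h(1/2-D)$, by the concavity of $h$. If $r$ is defined by
$H(Y|V)=h(r*p)$, then $H(X|V)\le h(r)$ by Mrs.\ Gerber's lemma \cite{WZ73}, and
(\ref{binary}) follows. In particular, the best FA exponent is
\begin{equation}
\label{binmax}
h(1/2-D)-h(p).
\end{equation}

\medskip\noindent
{\bf Random binning is suboptimal.}
In this example, let $0<D<1/2-p$. Let $W$ be a random bin index of $\bX$ at
rate $\ln2-R$, and let $S$ be a function of $\bX$, as in \cite{M18}. The FA
exponent is at most $R$. Suppose that $R>\ln2-h(p+D')$ for some $D'\in(0,D)$.

Form $\bZ^\circ$ from $\bY$ by flipping, with probability $D'/(1-p)$, each
position at which $\bY$ agrees with $\bX$. Then $\bZ^\circ$ is the output of a
BSC with crossover probability $p+D'$, fed by $\bX$. The binning rate is below
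$h(p+D')$. Hence, by the leftover hash lemma (see \cite{DORS08}), $W$ is
asymptotically independent of $\bZ^\circ$ in total variation, for a typical
code. But with high probability, $\bZ^\circ$ is within distance $nD'+o(n)$ of
the accepted reading $\bY$. Thus a uniform vector is, with high probability,
equally close to the readings accepted under some fixed helper message. The
last step of the proof of (b) below then breaks the system, whichever reliable
decoder is used.

Random binning is therefore limited to $\ln2-h(p+D)$. For $p>0$, it loses an
amount that is linear in $D$ as $D\to0$, whereas (\ref{binmax}) loses only
$2D^2+O(D^4)$.

\medskip\noindent
{\it Proof of Theorem \ref{thm1}(a).}
By a diagonal argument, it is enough to attain pairs arbitrarily near the given
one. Take $(U,V)$ as in (\ref{region}). With a small probability, replace
$(U,V)$ by $(X,X)$, and append the indicator of this replacement to both
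variables. All quantities in (\ref{region}) are affine in that probability.
Since $D<D_{\max}$ and $I(X;Y)>0$, we may thus assume that $\Delta(U)>D$ and
$I(U;Y)>0$.

Fix $0<R<I(V;Y|U)$. Let $\calT$ be the set of triples whose joint type is
$\epsilon$--close to $P_{UVY}$. Define
$$\sigma(\epsilon)=\min\left\{D(Q_{UZ}\|Q_U\times P_Z):~
Q_{UY}\mbox{ is $\epsilon$--close to }P_{UY},~\bE_Q\,d(Z,Y)\le D\right\},$$
where the minimum is over $Q_{UZY}$, and an empty minimum is infinite. We claim
that $\sigma(\epsilon)>0$ for all small $\epsilon$. Otherwise, by compactness,
some $Q$ would satisfy $Q_{UY}=P_{UY}$, $Q_{UZ}=P_U\times P_Z$ and
$\bE_Q\,d(Z,Y)\le D$. This would mean that $\Delta(U)\le D$.

By the method of types, (\ref{beta}) holds with
$\beta=e^{-n\sigma(\epsilon)+o(n)}$. A cloud can cover $\by$ only if its center
is jointly typical with $\by$. Hence (\ref{gamma}) holds with
$$\gamma=Me^{-n[I(V;Y|U)-\epsilon']+o(n)}+Ne^{-n[I(U;Y)-\epsilon']+o(n)},$$
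where $\epsilon'\to0$ as $\epsilon\to0$. Also, $\bE\,\alpha(\bX,\bY)$ decays
exponentially.

Choose $\epsilon$ small. Then set $M=\lceil e^{nR}\rceil$ and
$N=\lceil e^{n\nu}\rceil$, with $0<\nu<\min\{\sigma(\epsilon),I(U;Y)/2\}$. By
Lemma \ref{lem3}, $\PFR$ and $\PUM$ decay exponentially, the FA exponent is at
least $R$, and the leakage rate is at most $I(V;X)-R$. Finally, let
$R\to I(V;Y|U)$. $\Box$

\medskip\noindent
{\it Proof of Theorem \ref{thm1}(b).}
Let $U_i=(W,Y^{i-1})$ and $V_i=(S,U_i)$. Let $t$ be uniform on
$\{1,\ldots,n\}$ and independent of everything else. Put $U=(t,U_t)$,
$V=(t,V_t)$, $X=X_t$ and $Y=Y_t$. Then $U\to V\to X\to Y$, and
$(X,Y)\sim P_{XY}$. By the chain rule and (\ref{key}),
\begin{equation}
\label{c1}
nI(V;Y|U)=I(S;\bY|W)\ge nE_0-o(n).
\end{equation}
Next, $Y^{i-1}\to(S,W,X^{i-1})\to X_i$ is a Markov chain. Therefore,
\begin{align}
nI(V;X)&\le\sum_{i=1}^nI(S,W,X^{i-1};X_i)=I(\bX;W)+I(\bX;S|W)\nonumber\\
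&\le I(\bX;W)+I(S;\bY|W)+I(\bX;S|W,\bY)\nonumber\\
&\le nH_0+nI(V;Y|U)+o(n),\label{c2}
\end{align}
where the last step uses (\ref{fano}).

Write $\Delta_n=\Delta(U)$. If $\limsup\Delta_n\ge D$, then (\ref{c1}),
(\ref{c2}), the cardinality bounds and compactness would place $(E_0,H_0)$ in
$\calR(D)$. Hence there is $\epsilon>0$ such that $\Delta_n\le D-3\epsilon$ for
all large $n$. We now build the attack in three steps. Let
$$\calB_w=\left\{\by:~\Pr\{\phi(\by,w)=\bot\}\le\sqrt{\PFR}\right\}.$$
By Markov's inequality, $\Pr\{\bY\notin\calB_W\}\le\sqrt{\PFR}$.

{\it Step 1: reaching an acceptance set.}
Draw $W^\circ\sim P_W$ independently of $\bZ$, and generate $\bY^\circ$
sequentially. At time $i$, let $u$ be the value of
$(W^\circ,Y_1^\circ,\ldots,Y_{i-1}^\circ)$. Draw $Y_i^\circ$ given $Z_i$ from
an optimal coupling of $P_Z$ and $P_{Y_i|U_i=u}$. Since $Z_i$ is independent of
the past, $(W^\circ,\bY^\circ)$ has the same distribution as $(W,\bY)$, and
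$\bE\,d(\bZ,\bY^\circ)=n\Delta_n$.

By Markov's inequality, $d(\bZ,\bY^\circ)\le n(D-2\epsilon)$ with probability
at least $\epsilon/D$. Consequently, for large $n$ there is a helper message
$w_0$ such that
$$\Pr\{d(\bZ,\calB_{w_0})\le n(D-2\epsilon)\}\ge\frac{\epsilon}{2D}.$$

{\it Step 2: amplification.}
Changing one coordinate of $\bz$ changes $d(\bz,\calB_{w_0})$ by at most
$d_{\max}$. By the Efron--Stein inequality, the variance of
$d(\bZ,\calB_{w_0})$ is at most $nd_{\max}^2$. Chebyshev's inequality and Step
1 now imply that
$$\Pr\{d(\bZ,\calB_{w_0})\le n(D-\epsilon)\}\to1.$$

{\it Step 3: making the key wrong.}
Fix $\eta\in(0,1]$ with $\eta d_{\max}\le\epsilon/2$. The sensor erases each
coordinate of $\bZ$ with probability $\eta$ and redraws it from $P_Z$. This
gives a vector $\bZ'$ with the same distribution as $\bZ$. The sensor then
finds a point $\bY'\in\calB_{w_0}$ that minimizes $d(\bZ',\bY')$. With
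probability tending to one,
$$d(\bZ,\bY')\le d(\bZ',\bY')+n\epsilon\le nD.$$
In that case it outputs $\bY'$, and otherwise it outputs any admissible vector.
The forger stores $w_0$.

Since $\bY'\in\calB_{w_0}$, we have $\phi(\bY',w_0)\ne\bot$ with probability
tending to one. Moreover, $\phi(\bY',w_0)$ is generated from the erased version
of $\bZ$, and $\max_s\Pr\{S=s\}\le\PFA$. By Lemma \ref{lem2}, it equals $S$
with probability at most $\PFA^\kappa$, which tends to zero. Fixing the best
realization of the sensor's coins gives a deterministic blind attack. $\Box$

\section*{VI. Worst--Case Noise and Robust Fuzzy Extractors}

Let $\bX$ be uniform on $\{0,1\}^n$, let $d$ be the Hamming distance, and let
$0<\delta<1/2$. A sequence of systems is a {\it robust fuzzy extractor} for
this source if the following conditions hold for some $\epsilon_n\to0$.
\begin{itemize}
\item {\it Correctness:} $\Pr\{\phi(\by,W)\ne S|\bX=\bx\}\le\epsilon_n$ for
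all $\bx$ and $\by$ with $d(\bx,\by)\le\delta n$.
\item {\it Secrecy:} the distribution of $(W,S)$ is $\epsilon_n$--close to the
product of $P_W$ and the uniform distribution on $\calS$.
\item {\it Robustness:} $\Pr\{W'\ne W,~S'\ne\bot\}\le\epsilon_n$ for every
attack with $Z=X$ and $D=\delta$.
\end{itemize}
Its rate is $\liminf\frac1n\ln|\calS|$. The last condition is the
post--application robustness of \cite{DKKRS12}. The first is the probabilistic
correctness of \cite[Sect.\ 8]{DORS08}, under which the best rate without
robustness is $\ln2-h(\delta)$.

\begin{theorem}
\label{thm2}
For uniform bits and probabilistic correctness, the supremum of the rates of
robust fuzzy extractors is $h(1/2-\delta)-h(\delta)$ if $\delta<1/4$, and it is
zero if $\delta\ge1/4$. For $\delta<1/4$, every smaller rate is achievable with
exponentially small $\epsilon_n$.
\end{theorem}

The following table gives a few values, in bits per symbol.
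\begin{center}
\begin{tabular}{l|ccccc}
$\delta$ & 0.05 & 0.10 & 0.15 & 0.20 & 0.25\\ \hline
without robustness & 0.714 & 0.531 & 0.390 & 0.278 & 0.189\\
Theorem \ref{thm2} & 0.706 & 0.502 & 0.324 & 0.159 & 0\\
limit on random binning, $1-h(2\delta)$ & 0.531 & 0.278 & 0.119 & 0.029 & 0
\end{tabular}
\end{center}

\noindent
{\bf Comparison with earlier constructions.}
The schemes of \cite{DKKRS12} and \cite{KR08} publish the syndrome of a code
that corrects $\delta n$ errors, so their key rate cannot exceed the rate of
that code. At $\delta=0.1$, no binary code has a rate above $0.469$ bits
\cite{MRRW77}, which is less than $0.502$. On the other hand, those schemes are
explicit, have perfect correctness, and do not need to know the source. The
converse in Theorem \ref{thm2} applies to them too, and to every family of
sources that includes the uniform one.

\medskip\noindent
{\it Proof of Theorem \ref{thm2}.}
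For the direct part, let $\delta<1/4$. Choose $\omega\in(0,1/2)$ with
$\omega*\delta<1/2-\delta$, and $R<h(\omega*\delta)-h(\delta)$. Apply Lemma
\ref{lem3} with $V=X$, and with $U$ obtained from $X$ by a BSC with crossover
probability $\omega$. Call $(\bu,\bv,\by)$ compatible if, for some
$t\in[0,\delta]$, the joint type of $(\bu\oplus\bv,\bv\oplus\by)$ is
$\epsilon$--close to the product of Bernoulli($\omega$) and Bernoulli($t$).
Take $\epsilon$ so small that $\omega*\delta+\delta+\epsilon<1/2$.

Given $\bX=\bx$, the vector $\bU\oplus\bx$ is i.i.d.\ Bernoulli($\omega$). So
by Hoeffding's inequality, $\alpha(\bx,\by)$ is exponentially small, uniformly
over all pairs with $d(\bx,\by)\le\delta n$. A cloud with center $\bu$ covers
$\by$ only if $d(\bu,\by)\le n(\omega*\delta+\epsilon)$. Hence $\beta$ is
exponentially small, and so is the probability that a random cloud covers a
given $\by$.

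Finally, fix $\bu$ and $\by$. Compatibility of $(\bu,\bV,\by)$ forces the
empirical mutual information between the i.i.d.\ vector $\bu\oplus\bV$ and the
fixed vector $\bu\oplus\by$ to be at least
$$\min_{0\le t\le\delta}[h(\omega*t)-h(t)]-\epsilon'
=h(\omega*\delta)-h(\delta)-\epsilon',$$
where $\epsilon'\to0$ as $\epsilon\to0$. The equality follows from the data
processing inequality. By the method of types, $\gamma$ is therefore
exponentially small for $M=\lceil e^{nR}\rceil$ and $N=\lceil e^{n\nu}\rceil$,
once $\epsilon$ and then $\nu>0$ are small enough. Parts (i)--(iii) of Lemma
\ref{lem3} give the three conditions. Now let $\omega*\delta\to1/2-\delta$.

For the converse, consider a robust fuzzy extractor of rate $R>0$. By secrecy,
the encoder can replace $S$ by a key $S^*$ that is exactly uniform and
independent of $W$, with $\Pr\{S^*\ne S\}\le\epsilon_n$. The modified system
has $\PFA=1/|\calS|$. By correctness, its FR probability vanishes when the
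noise is a BSC with crossover probability $p<\delta$.

Under a blind attack, the event $S'\notin\{S^*,\bot\}$ implies one of three
events: a forged message is accepted, or $\phi(\psi(\bX),W)\ne S$, or
$S^*\ne S$. Its probability is therefore at most $3\epsilon_n$. By Theorem
\ref{thm1}(b), $(R,\ln2)\in\calR(\delta)$. By the example in Section V, this
requires $\delta\le1/2-p$ and $R\le h(1/2-\delta)-h(p)$. Letting $p\to\delta$
completes the proof. $\Box$

\section*{VII. The Exponent of Undetected Manipulation}

Suppose now that the reading cannot be perturbed. That is, $Z=Y$, $d$ is the
Hamming distance, and $D=0$. By Theorem \ref{thm1}, tamper evidence then costs
nothing in the FA exponent. A cost appears if we also require
$\liminf\frac1n\ln(1/\PUM)\ge E_1$. In this section the leakage is
unconstrained.

\begin{theorem}
\label{thm3}
Let the reading be unperturbed, let $P_{XY}(x,y)>0$ for all $(x,y)$, and let
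$E_0,E_1>0$. An FA exponent $E_0$ and a UM exponent $E_1$ are simultaneously
achievable with $\PFR\to0$ if and only if
\begin{equation}
E_0+2E_1\le I(X;Y).
\end{equation}
If the forger sees $W$ but not $S$, the condition becomes
$E_1+\max\{E_0,E_1\}\le I(X;Y)$.
\end{theorem}

In both cases $E_1\le I(X;Y)/2$. This is a counterpart, for noisy data, of the
square--root bound of authentication theory \cite{Simmons84}. The converse
below follows Maurer's hypothesis testing approach to that bound
\cite{Maurer00}.

\medskip\noindent
{\it Proof.}
For the direct part, apply Lemma \ref{lem3} with a constant $U$, with $V=X$,
and with $\calT$ defined by $\epsilon$--closeness to $P_{XY}$. Let
$M=\lceil e^{nR}\rceil$, $N=\lceil e^{n\nu}\rceil$ and $b=\nu$, where $R\ge0$,
$\nu>0$ and $R+2\nu<I(X;Y)$. For small $\epsilon$ and large $n$, a union bound
over the satellites gives $\beta\le e^{-2n\nu}$ and $\gamma\le e^{-n\nu}$. The
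UM exponent is thus at least $\nu$. The FA exponent is at least $R$, and for
the second system in Lemma \ref{lem3} it is at least $R+\nu$. Taking limits
gives both regions.

For the converse, let $\calG=\{\phi(\bY,W')\notin\{S,\bot\}\}$. Let $O$ be the
forger's observation, namely $(W,S)$ or $W$. We construct two joint
distributions $Q$ of $(W,S,\bY,W')$ with $Q(\calG)\to1$, and we compare each of
them with a legitimate attack.

First, draw $W'$ from $P_{W|\bY}$, given $\bY$. Then $\phi(\bY,W')\ne\bot$ with
probability at least $1-\PFR$. Since $P_{Y|X}$ is strictly positive, $\bY$ can
be generated from an erased version of $\bX$, with a fixed erasure probability.
By Lemma \ref{lem2}, $\phi(\bY,W')\ne S$ with probability tending to one. So
$Q(\calG)\to1$. Compare $Q$ with the attack that draws $W'\sim P_W$
independently. The divergence between the two distributions is $I(W;\bY)$, and
(\ref{dpi}) gives
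\begin{equation}
\label{a1}
I(W;\bY)\ge nE_1-o(n).
\end{equation}

Second, form $\bX'$ by redrawing each coordinate of $\bX$ from $P_X$ with
probability $\eta=n^{-3/4}$. Let $(W',S'')$ be the result of a fresh enrollment
of $\bX'$. The pairs $(X_i',Y_i)$ are i.i.d.\ with distribution
$(1-\eta)P_{XY}+\eta P_X\times P_Y$. By positivity, the divergence between the
distributions of $(\bX',\bY)$ and $(\bX,\bY)$ is $O(n\eta^2)$, which tends to
zero. Hence $\phi(\bY,W')=S''$ with probability tending to one. By Lemma
\ref{lem2}, $\Pr\{S''=S\}\le\PFA^\kappa$ with $\kappa$ proportional to
$n^{-3/4}$, and this also tends to zero. So again $Q(\calG)\to1$.

Compare this $Q$ with the attack that draws $W'$ from $Q_{W'|O}$. The
divergence is $I_Q(W';S,\bY|O)$, which is at most $I(\bX;S,\bY|O)$. By
(\ref{dpi}), together with (\ref{fano}) when $O=W$,
\begin{equation}
\label{a2}
I(\bX;\bY|O)\ge nE_1-o(n).
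\end{equation}

Finally, the chain rule gives
$$nI(X;Y)=I(W;\bY)+I(S;\bY|W)+I(\bX;\bY|W,S).$$
If $O=(W,S)$, the three terms are bounded by (\ref{a1}), (\ref{key}) and
(\ref{a2}), respectively. If $O=W$, the last two terms add up to
$I(\bX;\bY|W)$, which is at least $n\max\{E_0,E_1\}-o(n)$ by (\ref{key}) and
(\ref{a2}). $\Box$

\medskip
We have not determined the best UM exponent for $D>0$, nor its trade--off with
the FR exponent. The extension of Theorem \ref{thm2} to non--uniform or unknown
sources also remains open.

\end{document}
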